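# Shared Gradient Noise Makes Wide Two-Layer GCNs Random on XOR-CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer Graph Convolutional Network (GCN) is trained on the XOR Contextual Stochastic Block Model (XOR-CSBM), each neuron aligns with one of four cluster directions. We ask how many neurons choose each direction. All neurons see the same samples, so their choices are correlated, and the proportions can remain random at infinite width. We find their limit law for every learning rate and characterize when the split is even. When it is not, the probability of perfect recovery has an explicit limit that can lie strictly between zero and one.

## 1. Introduction

Inagaki, Braun and Imaizumi [12] studied a two-layer ReLU GCN on XOR-CSBM through its population gradient. In their dynamics, each neuron selects one of the directions $\pm\mu_1,\pm\mu_{-1}$ according to its initialization. For their perfect recovery analysis, they assume that online gradient descent sends a quarter of the neurons to each direction ([12], Assumption 2).

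This looks like a law of large numbers, because the neurons start independently and do not interact. However, the algorithm feeds the same random graph to every neuron, and width does not average this noise away. We therefore ask: *what is the law of the four proportions under the stochastic algorithm itself?*

Our contributions are the following. We prove that the fraction of a class's neurons choosing a given sign converges in law to $\Phi(\sqrt{r/(1-r)}\,Z)$, where $Z$ is standard Gaussian and $r$ is explicit. We deduce a necessary and sufficient condition for an even split. We also find two universal regimes: a uniformly distributed fraction, and a U-shaped law with $r=0.7898\ldots$ Finally, we compute the limiting probability of perfect recovery. When $r>0$, a strong enough graph makes this limit one, but strong features alone never do.

### 1.1. Related Work

**GCNs on XOR-CSBM.** Graph convolutions on this model were studied in [3], and optimal self-loops for the ordinary CSBM in [16]. The closest work is [12], from which we take the setting, the graph weights $F_i$ and the population gradient.

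**Neuron populations on XOR.** Ben Arous, Gheissari and Jagannath [4] derived ODE and diffusion limits of stochastic gradient descent (SGD) and identified a critical step size. Their success probability $3/32$ at width four equals the chance that four independent choices cover all four directions. Glasgow [10] trains both layers with batches larger than the dimension, and shows that each direction receives a constant fraction of the neurons. Block dynamics for Gaussian XOR are studied in [6]. To our knowledge, no limit law for the proportions under shared noise was known.

**Noise in wide networks.** The classical mean-field limit is deterministic [13], with shared noise entering as a correction [9]. In phase retrieval, noise has little effect on the time needed to leave the initial saddle [2]. Our result concerns the direction in which neurons leave it. Tracking overlaps together with the second-order noise term goes back to [14]. The kernel $h$ below is the arc-cosine kernel of [7], and the limit law belongs to Vasicek's one-factor family [15].

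### 1.2. Notation

We write $\sigma(z)=z_+=\max(z,0)$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The positive constants $C,c_0$ do not depend on $N$ and may change between lines.

## 2. Setup

### 2.1. XOR-CSBM

**Definition 1** *Fix orthonormal $\mu_1,\mu_{-1}\in\mathbb R^d$. For $i\le N$, draw a uniform label $y_i\in\{\pm1\}$ and a feature $x_i\sim\frac12\mathcal N(\theta\mu_{y_i},I_d)+\frac12\mathcal N(-\theta\mu_{y_i},I_d)$, independently across nodes. Given these, join distinct nodes independently, with probability $\alpha$ if their labels agree and $\beta$ otherwise. Let $A$ be the adjacency matrix.*

### 2.2. Two-Layer GCN

Put $D_i=1+\sum_jA_{ij}$ and $\tilde A_{ij}=(A+I)_{ij}/D_i$. The network and the correlation loss are

$$f_i=\sum_{j=1}^N\tilde A_{ij}\sum_{k=1}^Ka_k\sigma(w_k^\top x_j),\qquad \mathcal L=-\frac1N\sum_iy_if_i .$$

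Initially, $w_k\sim\mathcal N(0,I_d)$ and $a_k\sim\mathrm{Unif}\{\pm K^{-1/2}\}$ are independent. The $a_k$ stay fixed. Replacing $\tilde A$ by $I$ gives the multilayer perceptron (MLP).

### 2.3. Problem Settings

As in Algorithm 2 of [12], each step draws a fresh graph with features and takes a gradient step on its loss:

$$w_k\leftarrow w_k+\frac{\eta a_k}{N}\sum_iF_iy_i\mathbf 1\{w_k^\top x_i>0\}x_i,\qquad F_i=y_i\sum_j\tilde A_{ji}y_j .$$

Let $g=\mathbb EF_1$. For the MLP, $F_i=g=1$.

**Assumption 1** *We have $K\to\infty$ and $N\alpha\to\infty$, and $\alpha/\beta\ne1$ is constant. For some fixed $\delta>0$, we have $d\ge N^\delta$ and $\delta\le\theta^2\le\delta^{-1}\log N$. The learning rate $\eta=\eta_N>0$ is arbitrary.*

Under this assumption, $g\to(\alpha-\beta)/(\alpha+\beta)\neq0$ for the GCN (Lemma 10).

**Definition 2** *The type of neuron $k$ is $\varepsilon_k=\mathrm{sgn}(ga_k)$. For a neuron of type $\varepsilon$, let $w_{sig}=\mu_\varepsilon^\top w$ and $w_{opp}=\mu_{-\varepsilon}^\top w$, and let $w_\perp$ be its component orthogonal to $\mu_{\pm1}$. After $T$ steps, let $\chi_k=\mathrm{sgn}(w_{k,sig}^{(T)})$. Let $P_\pm$ be the fraction of neurons of type $\pm1$ that have $\chi_k=1$.*

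The split is *even* if $(P_+,P_-)\to(\frac12,\frac12)$ in probability.

## 3. Neuron Populations of the Trained GCN

### 3.1. The Limit Law

**Definition 3** *Set*

$$\tau=\frac{2NK}{\eta^2g^2},\qquad \kappa=\theta^2\sqrt{\frac N{4\pi d}},\qquad v=1+\frac{\theta^2}2,\qquad h(q)=1-\frac{\arccos q}\pi .$$

*Starting from $q_0=0$ and $M_0=1$, let*

$$q_{t+1}=\frac{(\tau+t)q_t+h(q_t)}{\tau+t+1},\qquad M_{t+1}=\Big(1+\frac\kappa{\sqrt{\tau+t}}\Big)M_t,$$

*and define*

$$r_N=\frac{v\sum_{t\ge0}h(q_t)M_{t+1}^{-2}}{\tau+v\sum_{t\ge0}M_{t+1}^{-2}} .$$

*The time scale is $n=\lceil\sqrt\tau/\bar\kappa+\bar\kappa^{-2}\rceil$, where $\bar\kappa=\min(\kappa,\theta)$.*

Let $q_*=0.7898\ldots$ be the unique solution of $h(q)=q$ in $[0,1)$. We always have $0<r_N\le q_*$.

**Theorem 4** *Under Assumption 1, suppose that $r_N\to r$ and $T/(n\log^2(Nn))\to\infty$. The following hold for both the GCN and the MLP.*

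*(i) There are deterministic $R_N>0$ such that, in probability,*

$$\frac1K\sum_k\big\|w_k^{(T)}/R_N-\chi_k\mu_{\varepsilon_k}\big\|\to0 .$$

*The fraction of neurons whose $w_{sig}$ ever changes sign after step $T$ also tends to zero in probability.*

*(ii) For independent standard Gaussians $Z_+,Z_-$,*

$$(P_+,P_-)\Longrightarrow(P_+^\infty,P_-^\infty),\qquad P_\pm^\infty=\Phi\Big(\sqrt{\tfrac r{1-r}}\,Z_\pm\Big).$$

The mechanism is as follows. Two neurons with cosine $q$ are often active on the same nodes, so their gradient noises have correlation $h(q)$. Even orthogonal neurons have $h(0)=1/2$. This noise raises their cosine along $q_t$, while the mean gradient amplifies $w_{sig}$ by $M_t$. The parameter $r_N$ is the shared part of the variance that gets amplified.

**Corollary 5** *Let $\Lambda=\kappa(\sqrt\tau+\kappa)$. In the setting of Theorem 4:*

*(i) The split is even if and only if $\Lambda/\theta^2\to\infty$, that is,*

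$$\frac{N\sqrt K}{\eta\sqrt d}+\frac{N\theta^2}{d}\to\infty .$$

*(ii) If $\Lambda\to\infty$ and $\Lambda/\theta^2\to0$, then $r=1/2$, so $P_\pm^\infty$ are uniform on $[0,1]$.*

*(iii) If $\Lambda\to0$, then $r=q_*$.*

Thus the assumption of [12] is asymptotically correct when $d\ll N\theta^2$ or $\eta\ll N\sqrt{K/d}$. It fails when both $d\gtrsim N\theta^2$ and $\eta\gtrsim N\sqrt{K/d}$. In regime (iii), each class has probability about $0.51$ that one of its two clusters receives under a tenth of its neurons.

By homogeneity, shrinking the initialization is equivalent to increasing $\eta$, so these results also cover small initializations. With initialization $\mathcal N(0,I_d/d)$, the boundary in $\eta$ corresponds to a per-sample step $\eta/(N\sqrt K)$ of order $1/d$. This is the critical scaling of [4].

### 3.2. Application to Perfect Recovery

**Assumption 2** *For constants $a>b>0$ and $c>0$, we have $\alpha=a\log N/N$, $\beta=b\log N/N$ and $\theta^2=c\log N$. At test time the self-loops have weight $\rho>0$, where $\rho/\log N\to s\in[0,\infty)$.*

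Perfect recovery means that $\mathrm{sgn}(f)=\pm y$ on a fresh graph. The ordinary GCN, with $\rho=1$, has $s=0$. For $p,p'\in[0,1]$, put $\underline p=\min(p,1-p)$ and $\overline{p'}=\max(p',1-p')$, and define

$$J(p,p')=\max_{z\ge0}\Big\{\frac a4\big(2-e^{-zp}-e^{-z(1-p)}\big)+\frac b4\big(2-e^{zp'}-e^{z(1-p')}\big)+\frac c2-\frac{(c-sz\underline p)_+^2+(sz\overline{p'})^2}{2c}\Big\}.\tag{1}$$

Let $\mathcal J(p,p')=\min\{J(p,p'),J(p',p)\}$.

**Theorem 6** *In the setting of Theorem 4, let Assumption 2 hold. If $r=0$, assume also that $\mathcal J(\frac12,\frac12)\ne1$. Then the probability that the trained GCN achieves perfect recovery converges to*

$$\Psi(s)=\mathbb P\big(\mathcal J(P_+^\infty,P_-^\infty)>1\big).$$

*The same holds for the MLP, with $J$ replaced by $J^{\rm MLP}(p,p')=\frac c2\,\underline p^2/(\underline p^2+\overline{p'}^2)$.*

**Corollary 7** *Let $r>0$ and $\Delta=(\sqrt a-\sqrt b)^2$.*

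*(i) If $\Delta/2+c/4\le1$, then $\Psi(s)=0$ for every $s$.*

*(ii) If $\Delta/2+c/4>1$ and $\Delta<4$, then $0<\sup_s\Psi(s)<1$.*

*(iii) If $\Delta\ge4$, then $\Psi(0)=1$.*

*(iv) For the MLP, the limit is below one for every $c$. If $r=1/2$ and $c>4$, it equals $(1-\omega)^2/(1+\omega)$, where $\omega=\sqrt{2/(c-2)}$.*

So when $r>0$, recovery whp requires $\Delta\ge4$, whatever the value of $c$. This is twice the threshold $\Delta=2$ for recovery from the graph alone [1]. For an MLP with $r=1/2$ and $c=10$, the limiting success probability is $1/6$.

For an even split, Theorem 6 gives the threshold $\Delta/2+c/4=1$, attained at $s=c/\log(a/b)$. Theorem 10 of [12] has $c/2$ in place of $c/4$. This appears to be an arithmetic slip: the function $-x^2-\sqrt c\,x$ in their Appendix E.1 has maximum $c/4$.

## 4. Conclusion

Online gradient descent finds the XOR directions at every learning rate, but shared noise can decide how the neurons are divided among them. We determined the law of this division and its effect on perfect recovery. Our proofs use the fixed second layer and the correlation loss of [12]. They do not cover training that can rebalance the clusters later, as in [10].

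## Appendix A. The Correlation Parameter

### A.1. Deterministic Estimates

The function $h$ is increasing and strictly convex on $[0,1]$, with $h(0)=\frac12$, $h(0.8)<0.8$ and $h(1)=1$. Hence $q_*<0.8$ exists and is unique, and $q_t\in[0,q_*]$ by induction. Also, $h$ is $0.6$-Lipschitz on $[-0.8,0.8]$.

Write $V_t=\tau+t$, $\lambda_t=\kappa/\sqrt{V_t}$ and $S=\sum_{t\ge0}M_{t+1}^{-2}$. The definition of $n$ gives

$$V_t\le\bar\kappa^2n(n+t).\tag{2}$$

So $\lambda_t\ge1/(n\sqrt{j+2})$ for $jn\le t<(j+1)n$. It follows that $M_{jn}\ge\pi_jM_n$ for $j\ge1$, where $\pi_j=\prod_{i=3}^{j+1}(1+i^{-1/2})$ grows faster than any power of $j$. With $e_L=\sum_{j\ge L}\pi_j^{-2}$, which tends to zero as $L\to\infty$, we obtain

$$\sum_{t\ge Ln}M_{t+1}^{-2}\le e_L\,nM_n^{-2}\le e_L\sum_{t<n}M_{t+1}^{-2}.\tag{3}$$

The same argument applies with $n'=\lceil\sqrt\tau/\kappa+\kappa^{-2}\rceil\le(1+\Lambda)/\kappa^2$ in place of $n$. Therefore $\sum_{t\ge1}(1+\lambda_0)^{-2t}\le S\le Cn'M_1^{-2}$, which gives

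$$\frac1{2\Lambda}\le\frac S\tau\le\frac{C(1+\Lambda)}{\Lambda^2}.\tag{4}$$

### A.2. Proof of Corollary 5

Since $\frac12\le h(q_t)\le1$, we have $r_N\to0$ if and only if $vS/\tau\to0$. As $v\asymp\theta^2$, part (i) follows from (4) and Theorem 4.

In (ii) and (iii), (4) gives $vS/\tau\to\infty$. Hence $r$ is the limit of the average of $h(q_t)$ with weights $M_{t+1}^{-2}/S$.

For (ii), times $t\ge Ln'$ carry weight at most $e_L$. After passing to a subsequence, there are two cases.

- If $\tau\to\infty$, then $\kappa\sqrt\tau\to\infty$ and $n'=o(\tau)$. Thus $q_t\le t/\tau\to0$ for $t<Ln'$.
- If $\tau$ is bounded, then $\kappa\to\infty$, $n'=1$ eventually, and $M_2/M_1\to\infty$. The weight concentrates at $t=0$.

In both cases $r=h(0)=\frac12$.

For (iii), we have $\kappa^2(\tau+1)\to0$. The bound $M_{t+1}/M_1\le e^{2\kappa\sqrt t}$ gives $S\ge c_0M_1^{-2}\kappa^{-2}$. So for each fixed $B$, times $t<B(\tau+1)$ carry vanishing weight. The Lipschitz bound gives $q_*-q_{t+1}\le(1-0.4/V_{t+1})(q_*-q_t)$, and hence

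$$q_*-q_t\le\Big(\frac{\tau+1}{\tau+t+1}\Big)^{0.4}.$$

Letting $B\to\infty$ yields $r=h(q_*)=q_*$. ∎

## Appendix B. Dynamics under Shared Noise

We use three standard results.

- **Chow's inequality [8].** If $\Xi_t$ is a square-integrable martingale starting at zero and $b_t>0$ is nondecreasing, then $\mathbb P(\sup_t|\Xi_t|/b_t>1)\le\sum_t\mathbb E(\Xi_t-\Xi_{t-1})^2/b_t^2$.
- **Martingale central limit theorem [11].** Consider a martingale difference array in a fixed dimension. Suppose its summed conditional covariances converge in probability to a constant matrix $\Sigma$, and its summed fourth moments tend to zero. Then its sum converges in law to $\mathcal N(0,\Sigma)$.
- **Efron–Stein inequality [5].** If $U$ is a function of independent variables and $U_i$ does not depend on the $i$th one, then $\mathrm{Var}\,U\le\sum_i\mathbb E(U-U_i)^2$.

From now on, multiply all weights by $\sqrt\tau$ and put $\bar F_i=F_i/g$. A neuron of type $\varepsilon$ then starts from $\mathcal N(0,\tau I_d)$ and follows

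$$w\leftarrow w+G(w),\qquad G(w)=\varepsilon\sqrt{\tfrac2N}\sum_i\bar F_iy_i\mathbf 1\{w^\top x_i>0\}x_i .$$

Flipping all labels preserves $F_i$ and the law of $(y,A)$, so $\mathbb E[\bar F_i\mid y_i]=1$. Put $u=w_{sig}/\|w\|$ and $u'=w_{opp}/\|w\|$. Gaussian integration ([12], Lemma 12) gives the drift

$$m(w):=\mathbb EG(w)=\sqrt{\tfrac N2}\Big[\theta\mu_\varepsilon\int_0^{\theta u}\!\varphi-\theta\mu_{-\varepsilon}\int_0^{\theta u'}\!\varphi+\big(\varphi(\theta u)-\varphi(\theta u')\big)\frac w{\|w\|}\Big].\tag{5}$$

Let $\check w=w-w_{sig}\mu_\varepsilon$. We claim that

$$\mathrm{sgn}(w_{sig})\,m_{sig}\ge c_0\min\Big(\frac{\sqrt N\theta^2|w_{sig}|}{\|\check w\|},\sqrt N\theta\Big),\qquad \check w^\top m\le0,\qquad\|m\|\le C\sqrt N\theta.\tag{6}$$

The last bound is immediate. For the others, use $\varphi(0)-\varphi(x)=\int_0^{|x|}z\varphi(z)\,dz$. For $u>0$ it gives

$$\frac{m_{sig}}{\sqrt{N/2}}\ge\int_0^{\theta u}(\theta-uz)\varphi(z)\,dz\ge c_0\theta\min(\theta u,1).$$

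The first bound follows because $m_{sig}$ is odd in $u$ and $\sqrt2|u|\ge\min(|w_{sig}|/\|\check w\|,1)$. The same identity gives

$$\frac{\check w^\top m}{\sqrt{N/2}\,\|w\|}\le\int_0^{\theta|u'|}(z-\theta|u'|)\varphi(z)\,dz\le0 .$$

In particular, $\nu:=m_{sig}(\mu_\varepsilon)\asymp\sqrt N\theta$.

### B.1. Proof of Theorem 4

Condition on the types. Fix an integer $L\ge1$ and set $t_0=Ln$. Let $r_{N,L}$ be $r_N$ with both sums restricted to $t<t_0$, and put

$$\varsigma^2=M_{t_0}^2\Big(\tau+v\sum_{t<t_0}M_{t+1}^{-2}\Big).$$

The following two lemmas describe the dynamics before and after $t_0$.

**Lemma 8** *Suppose that $\kappa=O(\theta)$ and $r_{N,L}\to r_L$. For any fixed finite set of neurons, the variables $w_{k,sig}^{(t_0)}/\varsigma$ converge jointly to a centered Gaussian vector with unit variances. Its correlations are $r_L$ within a type and $0$ across types.*

**Lemma 9** *Fix a neuron, $\gamma>0$ and a sufficiently large $L$. The following holds outside an event of probability $CL^{-1/2}+o(1)$, where $C$ does not depend on $L$. If*

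$$|w_{sig}^{(t_0)}|\ge2L\theta\sqrt n,\tag{7}$$

*then the sign $\chi$ of $w_{sig}$ never changes after $t_0$, and $\|w^{(T)}/(\nu T)-\chi\mu_\varepsilon\|\le\gamma$. Moreover, $\mathbb E\|w^{(T)}\|^2\le C\nu^2T^2$ holds unconditionally.*

By passing to subsequences, it suffices to treat two cases.

**Case $\kappa=O(\theta)$.** Appendix A.1 gives $\varsigma\ge\pi_L\theta\sqrt{n/2}$ and $|r_{N,L}-r_N|\le e_L$. By Lemma 8, (7) fails with probability at most $CL/\pi_L+o(1)$. Apply Lemma 9, let $N\to\infty$, and then let $L\to\infty$. Any finitely many signs $\chi_k$ converge jointly in law to

$$\mathrm{sgn}\big(\sqrt r\,Z_{\varepsilon_k}+\sqrt{1-r}\,Z'_k\big),\tag{8}$$

where $Z_\pm$ and the $Z_k'$ are independent standard Gaussians.

**Case $\kappa/\theta\to\infty$.** Here $r=0$ by (4). Put $B=\sqrt\tau+\min(\kappa,\sqrt N\theta)$, so that $B/\theta\to\infty$. By (6), whp

$$|w_{sig}^{(0)}+m_{sig}(w^{(0)})|\ge c_0B\min\big(|w_{sig}^{(0)}|/\sqrt\tau,1\big).$$

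By (9) below and Doob's inequality, the noise accumulated by $w_{sig}$ up to time $t_0$ is uniformly $O_P(\theta\sqrt n)$. This is $o_P(B)$, since $\theta\sqrt n\le C\theta+\sqrt{\theta B}$. The drift always has the sign of $w_{sig}$. By induction on $t$, whp $w_{sig}$ keeps its initial sign until $t_0$ and satisfies (7). The initial signs are independent and uniform, so Lemma 9 again gives (8).

In both cases, each neuron satisfies $\|w^{(T)}/(\nu T)-\chi\mu_\varepsilon\|\to0$ in probability, and hence in $L^1$ by the second moment bound. Its probability of changing sign after $T$ also tends to zero. Averaging over neurons proves (i).

Neurons of each type are exchangeable, and whp each type has $(\frac12+o(1))K$ members. So (8) gives

$$\mathbb E[P_+^iP_-^j]\to\mathbb E[(P_+^\infty)^i(P_-^\infty)^j]\qquad\text{for all }i,j\ge0 .$$

Moments determine laws on $[0,1]^2$, which proves (ii). ∎

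### B.2. Estimates for One Step

**Lemma 10** *For the GCN, $F_1\to(\alpha-\beta)/(\alpha+\beta)$ in $L^4$. For both networks, $\bar F_1\to1$ in $L^4$, and every square-integrable $\psi$ satisfies*

$$\mathrm{Var}\Big(N^{-1/2}\sum_i\bar F_i\psi(y_i,x_i)\Big)\le C\,\mathbb E\psi(y_1,x_1)^2 .$$

**Proof** The MLP case is immediate. For the GCN, let $H=\sum_jA_{1j}/D_j$, so that $|F_1|\le1+H$. Let $D_j'$ be the value of $D_j$ after deleting node 1. Hölder's inequality gives

$$H^8\le D_1^7\sum_jA_{1j}(D'_j)^{-8}.$$

Given $y$, the variable $D_j'-1$ is independent of the edges at node 1 and dominates $\mathrm{Bin}(N-2,\min(\alpha,\beta))$. Hence $\mathbb E[(D_j')^{-8}\mid y]\le C(N\alpha)^{-8}$, and so $\mathbb EH^8\le C$.

Let $\bar\alpha=(\alpha+\beta)/2$. Given $A_{1j}=1$, we have $D_j-2\sim\mathrm{Bin}(N-2,\bar\alpha)$. Therefore

$$\mathbb E\sum_jA_{1j}\big|D_j^{-1}-(N\bar\alpha)^{-1}\big|\to0 .$$

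The variables $A_{1j}y_1y_j$, $j\ge2$, are i.i.d. with mean $(\alpha-\beta)/2$ and variance at most $\bar\alpha$. Thus $F_1$ converges to the stated limit in probability, and in $L^4$ by the eighth moment bound.

Put $\Sigma_\pm=\sum_iF_i\mathbf 1\{y_i=\pm1\}$. The rows of $\tilde A$ sum to one, so $\Sigma_+-\Sigma_-=\sum_jy_j$ has variance $N$. Next, $\Sigma_++\Sigma_-$ is the sum over $j$ of the average of $y_jy_i$ over the closed neighborhood of $j$. Deleting node 1 changes it by at most $1+2H$, and the other nodes are symmetric.

Generate the edges from uniform variables $U_{ij}$, and apply Efron–Stein to the independent blocks $(y_i,(U_{ij})_{j<i})$. This gives $\mathrm{Var}(\Sigma_++\Sigma_-)\le CN$, and hence $\mathrm{Var}\,\Sigma_\pm\le CN$.

Finally, given $(y,A)$, the terms $\bar F_i\psi(y_i,x_i)$ are independent. The conditional mean of their sum is $g^{-1}\sum_\pm\Sigma_\pm\mathbb E[\psi\mid y_1=\pm1]$. The law of total variance completes the proof. ∎

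Since $\mathbb E\|x_1\|^2=d+\theta^2$, Lemma 10 and (6) give, for all $w$ and all unit vectors $e$,

$$\mathrm{Var}(e^\top G(w))\le C\theta^2,\qquad\mathbb E\|G(w)\|^2\le C(d+N\theta^2)\le CN\theta^4/\bar\kappa^2.\tag{9}$$

Call $w$ *unaligned* if $|u|,|u'|\le2d^{-1/4}$. Define

$$\tilde\xi(w)=\varepsilon\sqrt{\tfrac2N}\sum_iy_i\mathbf 1\{w_\perp^\top x_i>0\}\,\mu_\varepsilon^\top x_i .$$

The indicators here are independent of $(y_i,\mu_1^\top x_i,\mu_{-1}^\top x_i)$, so the summands are centered. By the Gaussian orthant formula,

$$\mathbb E\,\tilde\xi(w)\tilde\xi(w')=\begin{cases}v\,h(\cos(w_\perp,w'_\perp))&\text{for equal types},\\0&\text{for opposite types}.\end{cases}\tag{10}$$

**Lemma 11** *Suppose that $\kappa=O(\theta)$. Uniformly over unaligned $w,w'$ of the same type:*

*(a) $m_{sig}=(1+o(1))\kappa\sqrt d\,u$, $\ m_{opp}=-(1+o(1))\kappa\sqrt d\,u'$, and $\|m\|\le C\kappa d^{1/4}$.*

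*(b) $\mathbb E(G_{sig}-m_{sig}-\tilde\xi)^2=o(\theta^2)$.*

*(c) $G(w)^\top G(w')/d-h(\cos(w,w'))\to0$ in $L^2$.*

**Proof** Part (a) follows by expanding (5), since $\theta d^{-1/4}\to0$.

Write $I_i=\mathbf 1\{w^\top x_i>0\}$ and $I_i^\perp=\mathbf 1\{w_\perp^\top x_i>0\}$, and define $I_i'$ similarly from $w'$. The Gaussian density is bounded, so $\mathbb P(I_i\ne I_i^\perp)\le C\theta d^{-1/4}$. For (b), split

$$\bar F_iI_i-I_i^\perp=\bar F_i(I_i-I_i^\perp)+(\bar F_i-1)I_i^\perp .$$

The first part contributes variance $o(\theta^2)$, by Lemma 10 and Cauchy–Schwarz. The second gives summands that are independent and centered given $(y,A)$. It contributes at most $C\theta^2\mathbb E(\bar F_1-1)^2=o(\theta^2)$.

For (c), let $\Pi$ project onto $\mathrm{span}(\mu_1,\mu_{-1},w,w')$. If each $\bar F_i$ is replaced by 1, then $\Pi G$ has mean of norm $o(\sqrt N\theta)$ and fluctuations $O(\theta)$ in $L^4$. By Minkowski's inequality, this replacement costs at most $C\sqrt N\theta\|\bar F_1-1\|_{L^4}$. Since $N\theta^2=O(d)$, we get $\|\Pi G\|=o(\sqrt d)$ in $L^4$.

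Now condition on $y$, $A$ and all $\Pi x_i$. The remaining coordinates of $(G(w),G(w'))$ form at least $d-4$ i.i.d. centered Gaussian pairs. Their covariance is $\hat h=\frac2N\sum_i\bar F_i^2I_iI_i'$, and their variances are at most $\frac2N\sum_i\bar F_i^2$. So $G(w)^\top G(w')/d-\hat h\to0$ in $L^2$.

By Lemma 10 and the law of large numbers, $\hat h-2\mathbb EI_1I_1'\to0$ in $L^2$. Replacing $w,w'$ by $w_\perp,w'_\perp$ changes both $\mathbb EI_1I_1'$ and the cosine by $o(1)$. The orthant formula and the uniform continuity of $h$ give (c). ∎

### B.3. Proof of Lemma 8

In this proof, constants may depend on $L$. We first record that

$$\sum_{t=1}^{t_0}\lambda_t\le\frac{2\kappa t_0}{\sqrt{V_{t_0}}}=O(\theta),\qquad\sum_{t<t_0}\min(\lambda_t,1)=O(1),\qquad\sum_{t=1}^{t_0}\frac1{V_t}=O(\log d).\tag{11}$$

If $n=1$, the first two bounds are immediate. If $n\ge2$, then $\bar\kappa n\le2(\sqrt\tau+1/\bar\kappa)\le4\sqrt{V_n}$ and $\kappa=O(\bar\kappa)$, so the first sum is $O(1)$. The third bound follows from $n/(\tau+1)=O(d)$.

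Let $\mathcal T$ be the minimum of $t_0$ and the first time at which one of the chosen neurons violates

$$\tfrac12dV_t\le\|w^{(t)}\|^2\le2dV_t,\qquad|w_{sig}^{(t)}|,\,|w_{opp}^{(t)}|\le d^{1/4}\sqrt{V_t}.\tag{12}$$

Before $\mathcal T$, all chosen neurons are unaligned.

**Step 1: norms and cosines.** Take neurons $w,w'$ of the same type, possibly the same neuron, with cosine $\hat q_t$. Their inner product has increment $w^\top G(w')+w'^\top G(w)+G(w)^\top G(w')$. We claim that, uniformly for $t\le\mathcal T$,

$$\frac{w^{(t)\top}w'^{(t)}}d=\tau\,\mathbf 1\{\text{same neuron}\}+\sum_{j<t}h(\hat q_j)+o_P(V_t).\tag{13}$$

The initial error is $O_P(\tau/\sqrt d)$. By Lemma 11(a,c) and (11), the accumulated error in conditional means is at most $C\kappa d^{-1/4}t\sqrt{V_t}+o(1)\,t=o(V_t)$. By (9) and Lemma 11(c), the martingale increments have variance at most $C\theta^2V_t/d+o(1)$. Chow's inequality now proves (13), because

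$$\sum_{t<t_0}\frac{C\theta^2V_t/d+o(1)}{V_{t+1}^2}=O\Big(\frac{\theta^2\log d}d\Big)+o(1)\to0 .$$

For a single neuron, (13) gives $\|w^{(t)}\|^2=(1+o_P(1))dV_t$. For distinct neurons, compare (13) with $V_tq_t=\sum_{j<t}h(q_j)$. For any sufficiently small fixed $\gamma>0$, induction on $t$ gives, whp,

$$|\hat q_t-q_t|\le\gamma+0.6\max_{j<t}|\hat q_j-q_j|\le2.5\gamma .$$

The induction stays in the Lipschitz range because $q_*+2.5\gamma<0.8$. Hence $\max_{t\le\mathcal T}|\hat q_t-q_t|\to0$ in probability.

**Step 2: removing the stopping time.** For $t<\mathcal T$, Lemma 11(a) gives

$$w_{sig}^{(t+1)}=(1+\hat\lambda_t)w_{sig}^{(t)}+\xi_t,\qquad\hat\lambda_t=(1+o(1))\frac{\kappa\sqrt d}{\|w^{(t)}\|}\le2\lambda_t .$$

Here $\hat\lambda_t$ is determined by $w^{(t)}$, and $\xi_t=G_{sig}-m_{sig}$ is a martingale difference. The same holds for $w_{opp}$, with the sign of the drift reversed.

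Let $X_t$ be the square of either coordinate divided by $V_t$. Since $(1+2\lambda_t)\sqrt{V_t/V_{t+1}}\le1+2\lambda_{t+1}$, we have

$$\mathbb E[X_{t+1}\mid\text{past}]\le(1+2\lambda_{t+1})^2X_t+C\theta^2/V_{t+1}.$$

By (11) and $\theta=O(\sqrt{\log d})$,

$$\mathbb EX_{\mathcal T}\le e^{O(\theta)}(1+C\theta^2\log d)=d^{o(1)}.$$

Markov's inequality and Step 1 show that whp (12) still holds at time $\mathcal T$. Therefore $\mathcal T=t_0$ whp.

**Step 3: the Gaussian limit.** Put $\hat M_t=\prod_{j<t}(1+\hat\lambda_j)$. Step 1 gives $\hat\lambda_t/\lambda_t\to1$ uniformly in probability. By the second bound in (11), also $\hat M_t/M_t\to1$ uniformly in probability. Solving the recursion gives

$$\frac{w_{sig}^{(t_0)}}{\hat M_{t_0}}=w_{sig}^{(0)}+\sum_{t<t_0}\frac{\xi_t}{\hat M_{t+1}} .$$

Replace each summand by $\tilde\xi(w^{(t)})/M_{t+1}$. By Lemma 11(b), the difference, stopped at $\mathcal T$, is a martingale whose conditional variances sum to $o_P(v\sum_{t<t_0}M_{t+1}^{-2})$. It is therefore $o_P(\varsigma/M_{t_0})$.

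View the new sum as a martingale indexed by $(t,i)$, revealing the pairs $(y_i,x_i)$ one at a time and the graph at the end of each step. Include each $w_{sig}^{(0)}$ as a sum of $N$ i.i.d. Gaussian increments. After division by $\varsigma/M_{t_0}$, the fourth moments sum to $O(1/N)$. By (10) and Step 1, the summed conditional covariances converge to the stated matrix. The martingale central limit theorem completes the proof. ∎

### B.4. Proof of Lemma 9

By (6) and (9), the conditional expectation of $\|\check w\|^2$ increases by at most $CN\theta^4/\bar\kappa^2$ per step. Its initial mean is at most $d\tau$. Using (2) and the maximal inequality for nonnegative supermartingales, we get, for $t\ge n$ and $z>0$,

$$\mathbb E\|\check w^{(t)}\|^2\le CN\theta^4nt,\qquad\mathbb P\Big(\max_{j\le t}\|\check w^{(j)}\|^2>zN\theta^4nt\Big)\le\frac Cz.\tag{14}$$

Let $\Xi_t$ be the noise accumulated by $w_{sig}$ between times $t_0$ and $t$. Put $\zeta=\theta/\sqrt n$ and $\ell=\sqrt{LnT}$. Outside an event of probability $CL^{-1/2}$, the following three bounds hold:

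1. $|\Xi_t|\le\zeta t$ for all $t\ge t_0$, by (9) and Chow's inequality.
2. $\|\check w^{(t)}\|^2\le N\theta^4nt\sqrt{t/n}$ for all $t\ge t_0$, by (14) on the blocks $[2^jt_0,2^{j+1}t_0]$.
3. $\|\check w^{(t)}\|\le\sqrt N\theta^2\ell$ for all $t\le T$, by (14).

**The sign is permanent.** Assume (7), say with $w_{sig}^{(t_0)}>0$, and let $Y_t=w_{sig}^{(t)}-\Xi_t$. Then $Y_{t_0}\ge2\zeta t_0$. If $Y_t\ge2\zeta t$, bound 1 gives $w_{sig}^{(t)}\ge Y_t/2\ge\zeta t$. By (6) and bound 2,

$$Y_{t+1}-Y_t=m_{sig}(w^{(t)})\ge c_0\zeta\min(L^{1/4},\sqrt N)\ge2\zeta$$

for large $L$ and $N$. By induction, $w_{sig}^{(t)}\ge Y_t/2>0$ for all $t\ge t_0$.

**The neuron aligns.** For $t_0\le t\le T$, (6) and bound 3 give

$$Y_{t+1}-Y_t\ge c_0\min(Y_t/\ell,\sqrt N\theta).$$

Since $Y_{t_0}\ge\theta$, the sequence exceeds $\ell\sqrt N\theta$ within $O(\ell\log(NT))$ steps. The assumption on $T$ makes this $o(T)$. Afterwards $Y_t$ gains at least $c_0\sqrt N\theta$ per step.

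We also have $\theta\ell=o(T)$, so bound 3 gives $\|\check w^{(t)}\|=o(\nu T)$. Consequently, for each fixed $\gamma'>0$, $u\to1$ uniformly on $[\gamma'T,T]$. On this interval, (5) gives

$$|m_{sig}-\nu|\le C\sqrt N\theta\,(1-u+|u'|)=o(\nu).$$

The earlier drift contributes $O(\gamma'\nu T)$. The initial value and the total noise have $L^2$ norm $O(\sqrt\tau+\theta\sqrt T)$, which is $o(\nu T)$ because $\sqrt\tau\le\theta n$. Letting $\gamma'\to0$ proves the alignment claim.

The second moment bound follows from this last $L^2$ estimate, from $|m_{sig}|\le C\nu$, and from (14). ∎

## Appendix C. Probability of Perfect Recovery

### C.1. Proof of Theorem 6

The expression in (1) is strictly concave in $z$, vanishes at $0$ with positive derivative, and tends to $-\infty$. So $J$ is positive and continuous, and its maximizer is positive. For $z>0$, the expression is strictly decreasing in each of $|p-\frac12|$ and $|p'-\frac12|$. Hence so is $\mathcal J$, and the set $\{\mathcal J=1\}$ has Lebesgue measure zero. When $r>0$, the law of $(P_+^\infty,P_-^\infty)$ has a positive density on $(0,1)^2$.

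By Theorem 4 and the extended continuous mapping theorem, it suffices to consider deterministic weights with three properties: the alignment error tends to zero, the type fractions tend to $\frac12$, and $(P_+,P_-)\to(p,p')$. We show that the success probability tends to one if $\mathcal J(p,p')>1$, and to zero if $\mathcal J(p,p')<1$.

**Reduction to four neurons.** Let

$$\psi(x)=p\,\sigma(\mu_1^\top x)+(1-p)\sigma(-\mu_1^\top x)-p'\sigma(\mu_{-1}^\top x)-(1-p')\sigma(-\mu_{-1}^\top x).$$

The function $\frac2{K\nu T}\sum_k\varepsilon_k\sigma(w_k^\top x)$ differs from $\psi(x)$ by at most $\sum_l|\delta_l^\top x|$, for some vectors with $\sum_l\|\delta_l\|\to0$. This bound is $o(1)$-Lipschitz and has mean $o(\theta)$ in each cluster. By Gaussian concentration, whp it is $o(\theta)$ at every test node.

Whp all degrees are $O(\log N)$, and $|\psi(x_i)|=O(\theta)$ for all $i$. So $y_if_i$ has the sign of $Q_i+o(1)$, uniformly in $i$, where

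$$Q_i=y_i\Big(s\,\psi(x_i/\theta)+\frac1{\log N}\sum_jA_{ij}\psi(x_j/\theta)\Big).$$

**The exponent.** Condition on $y_i=1$ and on the cluster of node $i$, whose coefficient in $\psi$ is $p_0\in\{p,1-p\}$. For $z\ge0$, let

$$\Gamma(z)=-\lim\frac{\log\mathbb EN^{-zQ_i}}{\log N}.$$

The two terms of $Q_i$ are independent. Neighbors come from each positive cluster at rate $\frac a4\log N$, and from each negative cluster at rate $\frac b4\log N$. Their values $\psi(x_j/\theta)$ converge, with all exponential moments, to $p$, $1-p$, $-p'$ and $-(1-p')$. So the neighbor sum contributes the first two terms of (1).

By Laplace's method in the two signal coordinates, the self-loop contributes

$$\min_{x\ge0}\Big\{\frac c2(x-1)^2+szp_0x\Big\}+\min_{x\ge0}\Big\{\frac c2x^2-sz\overline{p'}x\Big\}=\frac c2-\frac{(c-szp_0)_+^2+(sz\overline{p'})^2}{2c}.$$

This is smallest for $p_0=\underline p$. The case $y_i=-1$ exchanges $p$ and $p'$. Thus the minimum of $\max_z\Gamma(z)$ over the four clusters is $\mathcal J(p,p')$.

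**Success.** If $\mathcal J>1$, the Chernoff bound $\mathbb P(Q_i\le\gamma)\le N^{z\gamma-\Gamma(z)+o(1)}$ is $o(1/N)$ in every cluster, for the maximizing $z$ and a small $\gamma>0$. A union bound gives perfect recovery whp.

**Failure.** Suppose that $\mathcal J<1$, and fix $0<\gamma<1-\mathcal J$. Following the subset argument of [1], let $\mathcal U$ consist of the first $\lfloor N^{1-\gamma}\rfloor$ nodes. Whp every node has at most $2/\gamma$ neighbors in $\mathcal U$. Dropping these neighbors therefore changes each $Q_i$ by $o(1)$.

Given the labels and features outside $\mathcal U$, the modified $Q_i$, $i\in\mathcal U$, are i.i.d. By the law of large numbers, their conditional exponents converge in probability to the same $\Gamma(z)$. Along subsequences we may take this convergence to be almost sure for rational $z$, and hence for all $z>0$ by concavity.

Take the worst cluster, with maximizer $z_*$, and let $z>z_*$. The function $\Gamma$ is continuously differentiable, and $\Gamma'(z)<0$. Under the law tilted by $N^{-zQ_i}$, Chernoff bounds give $Q_i\to\Gamma'(z)$ in probability. Undoing the tilt shows that $Q_i\le\Gamma'(z)/2$ has conditional probability at least

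$$N^{-\Gamma(z)+z\Gamma'(z)-o(1)}.$$

For $z$ close to $z_*$, this is much larger than $1/|\mathcal U|$. So whp some node is misclassified. Since $\mathcal J>0$, node 1 is correctly classified whp, which also excludes $\mathrm{sgn}(f)=-y$.

For the MLP, delete the neighbor terms and set $s=1$. The same proof applies for $p,p'\in(0,1)$, and maximizing over $z$ gives $J^{\rm MLP}$. ∎

### C.2. Proof of Corollary 7

By the monotonicity above, $\mathcal J$ is largest at $(\frac12,\frac12)$ and smallest only at the corners of the square.

At $(\frac12,\frac12)$, the graph terms of (1) have maximum $\Delta/2$, attained at $z=\log(a/b)$. The remaining terms are at most $c/4$, with equality when $sz=c$. Hence $\mathcal J\le\Delta/2+c/4$, with equality at the center when $s=c/\log(a/b)$. This proves (i) and the lower bound in (ii).

At a corner,

$$\mathcal J=\max_{z\ge0}\Big\{\frac a4(1-e^{-z})+\frac b4(1-e^z)-\frac{s^2z^2}{2c}\Big\},$$

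which equals $\Delta/4$ when $s=0$. This proves (iii).

For every $s$ we have $J\le J|_{s=0}+J^{\rm MLP}$, and the right side tends to $\Delta/4$ at a corner. If $\Delta<4$, then $\mathcal J<1$ on a neighborhood of the corner that does not depend on $s$. This neighborhood has positive probability, which completes (ii).

Finally, $J^{\rm MLP}$ vanishes at the corners, so the limit for the MLP is below one. When $r=1/2$, the variables $U_\pm=|2P_\pm^\infty-1|$ are independent and uniform on $[0,1]$. The success event is

$$U_++\omega U_-<1-\omega,\qquad U_-+\omega U_+<1-\omega .$$

This region has area $(1-\omega)^2/(1+\omega)$, which proves (iv). ∎
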